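# Tight Approximation Bounds for Non-submodular Minimization with Tree-Structured Supermodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a submodular function plus supermodular pairwise terms on a forest, which Kawahara, Iyer and Bilmes proved to be NP-hard. We determine the exponent of its value-oracle complexity for every forest and every approximation ratio. If the terms are non-negative and the forest has matching number $k$, an $\alpha$-approximation requires at least $e^{L}/2-1$ queries, where $L=kD(1/\alpha)$ and $D(\varepsilon)$ is the relative entropy of a coin with heads probability $(1+\varepsilon)/2$ from a fair coin. A randomized algorithm achieves this ratio in time $e^{(1+o(1))L}$ times a polynomial. In particular, the best polynomial-time ratio on a path with $d$ vertices is $\Theta(\sqrt{d/\log d})$. We also find the exact exponent for monotone functions of any curvature. For functions given explicitly by a circuit, we rule out ratio $d^{1/3-\delta}$ unless NP = RP. The algorithm extends to arbitrary pairwise terms and gives the optimal order of approximation for non-negative submodular minimization under 2-SAT constraints.

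## 1 Introduction

A submodular function can be minimized in polynomial time [10], whereas the sum of a submodular and a supermodular function is inapproximable in general [12]. Kawahara, Iyer and Bilmes [14] proposed a model between these cases, in which the supermodular part consists of pairwise terms on a tree. It allows, for instance, repulsive potentials across image boundaries to be added to a higher-order segmentation energy. Their main theorem is that the problem is NP-hard on forests. For a monotone submodular part, they also give an approximation factor that can be as large as the number of variables. These results leave open how well the problem can be approximated, and at what cost.

The closest related results concern pairwise constraints. Submodular vertex cover has a 2-approximation [5, 11], which is optimal in the value-oracle model [5]. Hochbaum [9] obtains factor 2 for constraints with two variables per inequality, provided that the objective is monotone or that half-integral solutions can be rounded up. Her result does not cover non-monotone objectives under general 2-SAT constraints. Qian et al. [17] prove NP-hardness when at most one element may be chosen from each block of a partition. Svitkina and Fleischer [18] prove bounds of order $\sqrt{d/\log d}$ for other submodular problems, including sparsest cut and load balancing. Exponential-time approximations governed by relative entropy appear in the work of Kulik and Shachnai [16] and Esmer et al. [4] on cardinality objectives.

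Our main contribution is a lower bound and an algorithm whose exponents agree, including the leading constant, for each forest and each ratio. The lower bound is unconditional. The algorithm repeatedly subtracts a random modular term from a relaxation of the objective, until the residual vanishes at a point that yields a solution. We also strengthen NP-hardness to polynomial-factor inapproximability for explicit inputs, under randomized reductions.

Section 2 states the results and proves the lower bounds. Section 3 develops the algorithms, Section 4 treats general graphs, and Section 5 concludes. Appendix A derives the probability used in the random step.

**Notations and Preliminaries:** We identify subsets of $\mathcal V=\{1,\dots,d\}$ with vectors in $\{0,1\}^{\mathcal V}$. A function $f$ is *submodular* if $f(x)+f(w)\ge f(x\wedge w)+f(x\vee w)$ for all $x,w$. A monotone submodular function has *curvature at most* $\kappa$ if
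$$f(\mathcal V)-f(\mathcal V\setminus\{j\})\ge(1-\kappa)\big(f(\{j\})-f(\emptyset)\big)\qquad(j\in\mathcal V).$$
For $\varepsilon\in[0,1]$, let
$$D(\varepsilon)=\frac{1+\varepsilon}{2}\ln(1+\varepsilon)+\frac{1-\varepsilon}{2}\ln(1-\varepsilon)=\sum_{j\ge1}\frac{\varepsilon^{2j}}{2j(2j-1)}.\tag{1}$$
Thus $D(1)=\ln2$ and $\varepsilon^2/2\le D(\varepsilon)\le\varepsilon^2\ln2$. We write $\mathrm{KL}(q\|p)$ for the relative entropy between Bernoulli distributions. Except in Theorem 3, $f$ is given by a value oracle, and running times count oracle calls, elementary operations on numbers, and coin flips.

## 2 Approximability with Tree-Structured Supermodularity

Let $\mathcal T=(\mathcal V,\mathcal E)$ be a forest. The problem of [14] is
$$\mathrm{OPT}=\min_{x\in\{0,1\}^{\mathcal V}}E(x),\qquad E(x)=f(x)+\sum_{(i,j)\in\mathcal E}\psi_{ij}(x_i,x_j).\tag{2}$$
Here $f$ is submodular, and each $\psi_{ij}:\{0,1\}^2\to\mathbb R_{\ge0}$ is given explicitly and satisfies
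$$\psi_{ij}(0,0)+\psi_{ij}(1,1)>\psi_{ij}(0,1)+\psi_{ij}(1,0).$$
An *$\alpha$-approximation* is a point $x$ with $E(x)\le\alpha\,\mathrm{OPT}$. We consider two settings.

- **General setting:** $f$ is non-negative and $\alpha\ge1$. Put $\gamma=1$.
- **Monotone setting:** $f$ is non-negative and monotone, with curvature at most $\kappa\in(0,1]$, and $1\le\alpha<2/(2-\kappa)$. Put $\gamma=\kappa/2$.

In both settings, define $\varepsilon\in(0,1]$ by
$$1/\alpha=1-\gamma+\gamma\varepsilon.\tag{3}$$
So $\varepsilon=1/\alpha$ in the general setting, and $\varepsilon=2/\alpha-1$ for monotone functions of unrestricted curvature.

**Theorem 1.** *Let $\mathcal T$ be any forest, let $k\ge1$ be the size of its maximum matching, and put $L=kD(\varepsilon)$. The following hold in both settings.*

*(a) Every randomized algorithm that finds an $\alpha$-approximation with probability at least $1/2$ on all instances on $\mathcal T$ makes at least $e^L/2-1$ queries in the worst case.*

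*(b) A randomized algorithm finds an $\alpha$-approximation with probability at least $1/2$ in time*
$$\exp\Big(L+O\big(\sqrt{(L+2)\ln(L+2)}\big)\Big)\cdot\mathrm{poly}(d),\tag{4}$$
*where the implied constants are absolute.*

*In the monotone setting, ratio $2/(2-\kappa)$ is achievable in deterministic polynomial time.*

For example, up to polynomial factors in $d$, a 2-approximation in the general setting costs $(1.1397\ldots+o(1))^k$. A $4/3$-approximation for monotone functions has the same cost. The last assertion lowers the factor in [14, Lemma 5] from $d$ to at most 2. Since $\alpha$ may depend on $d$, the theorem also covers polynomial time.

**Corollary 2.** *In the general setting, ratio $\max\{1,\sqrt{k/\ln d}\}$ is achievable in randomized polynomial time. On any sequence of forests, a ratio $1\le\alpha=o(\sqrt{k/\ln d})$ requires $d^{\omega(1)}$ queries.*

*Proof.* Apply Theorem 1 with $k/(2\alpha^2)\le L\le k/\alpha^2$. □

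Query bounds do not apply to an algorithm that can inspect a description of $f$. For that model we prove the following.

**Theorem 3.** *Suppose that $\mathcal T$ is a path and that $f$ is given by a Boolean circuit promised to compute a non-negative submodular function. Fix $\delta\in(0,1/3)$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm achieves ratio $d^{1/3-\delta}$ with probability at least $1/2$. The same holds for ratio $2/(2-\kappa)-\delta$ in the monotone setting, for each fixed rational $\kappa$.*

Both lower bounds use one family of instances. It adapts the hidden-set functions of [5, 18] to a matching, and controls curvature by mixing with a modular function, as in [13].

Fix a matching $(u_1,v_1),\dots,(u_k,v_k)$ and put
$$N(x)=\sum_{i=1}^k(x_{u_i}+x_{v_i}),\qquad z_i(x)=x_{u_i}-x_{v_i}.$$
For $s\in\{-1,1\}^k$ and $0<\beta<k$, define
$$\begin{aligned}
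f_0&=(1-\gamma)N+\gamma\min\{N,\ 2k-N\},\\
f_s&=(1-\gamma)N+\gamma\min\{N,\ k+\beta-\langle s,z\rangle,\ 2k-N\}.
\end{aligned}$$
Let $\psi_{ij}=k\cdot\mathbf 1[x_i=x_j]$ on matching edges and $\psi_{ij}=(\eta/d^2)\mathbf 1[x_i=x_j]$ on all other edges, where $\eta>0$. Denote the resulting objectives by $E_0$ and $E_s$.

**Lemma 4.** *The functions $f_0$ and $f_s$ are non-negative and submodular. If $\gamma=\kappa/2$ with $\kappa\le1$, they are monotone with curvature at most $\kappa$. Moreover:*

1. *$f_s(x)\ne f_0(x)$ implies $\langle s,z(x)\rangle>\beta$;*
2. *$\min E_0\ge k$ and $\min E_s\le(1-\gamma)k+\gamma\beta+\eta$.*

*Proof.* The affine functions inside each minimum are non-negative on the cube, and their gradients form a chain in the coordinatewise order. Let $h$ denote the minimum. Given $x,w$, choose affine pieces with $h(x)=\ell(x)$ and $h(w)=\ell'(w)$. By symmetry, assume $\nabla\ell\ge\nabla\ell'$. Since $(x\vee w)-w=x-(x\wedge w)$,
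$$\begin{aligned}
h(x\wedge w)+h(x\vee w)&\le\ell(x\wedge w)+\ell'(x\vee w)\\
&=h(x)+h(w)-\langle\nabla\ell-\nabla\ell',\,x-(x\wedge w)\rangle\\
&\le h(x)+h(w).
\end{aligned}$$
Hence $f_0$ and $f_s$ are submodular. Every marginal of $h$ lies in $[-1,1]$. The marginals of $f_0$ and $f_s$ therefore lie in $[1-2\gamma,1]$ at matched vertices, and they vanish elsewhere. This gives monotonicity and the curvature bound.

Item 1 follows from $\min\{N,2k-N\}\le k$. For item 2, a point with equal labels on some matching edge pays at least $k$ in pairwise terms. Every other point has $N=k$ and $f_0=k$. Finally, a point with $z=s$ has $f_s=(1-\gamma)k+\gamma\beta$ and pays at most $\eta$ in pairwise terms. □

*Proof of Theorem 1(a).* Choose $\beta\in(0,\varepsilon k)$ so that the open interval $(\beta,\varepsilon k)$ contains no integer, and let $\eta=\gamma(\varepsilon k-\beta)/2$. Lemma 4 and (3) give $\alpha\min E_s<k\le\min E_0$. Thus every $\alpha$-approximation for $E_s$ is a point at which $f_s\ne f_0$.

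Draw $s$ uniformly. For fixed $x$, the inequality $f_s(x)\ne f_0(x)$ forces $\langle s,z(x)\rangle\ge\varepsilon k$. Since $z(x)\in\{-1,0,1\}^k$, this has probability at most
$$\inf_{t>0}e^{-t\varepsilon k}(\cosh t)^k=e^{-L}.$$
Consider an algorithm making at most $M$ queries, and fix its random choices. Its queries and output under $f_0$ form a list of at most $M+1$ points that does not depend on $s$. If $f_s=f_0$ on this list, the algorithm behaves identically under $f_s$ and fails. Averaging over $s$ and the random choices gives $1/2\le(M+1)e^{-L}$. □

*Proof of Theorem 3.* We use the method of Dobzinski and Vondrák [3], in which the hidden object encodes the solution of a formula. We need two published results.

- Valiant and Vazirani [19]: if a randomized polynomial-time algorithm rejects every unsatisfiable formula and accepts every uniquely satisfiable formula with probability at least $1/2$, then NP = RP.
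- Guruswami and Rudra [6]: for fixed $\delta>0$, there are codes $\mathrm{Enc}:\{0,1\}^n\to\{-1,1\}^k$ with $k=\widetilde O(n^3/\theta^{3+\delta})$ that can be constructed, encoded, and list-decoded from a $(1-\theta)/2$ fraction of errors in time $\mathrm{poly}(n/\theta)$. Here $\theta$ may be polynomially small.

Let $\varphi$ be a formula with $n$ variables, and put $\theta=n^{-c}$ for an integer constant $c\ge4/\delta$. Use the path $u_1,v_1,\dots,u_k,v_k$, with $\beta=\eta=\theta k$. For large $n$ we have $d=2k\le\theta^{-3-2\delta}$.

Define a function $f_\varphi$ by the following procedure. Given $x$, form $z^+$ and $z^-$ by replacing all zeros of $z(x)$ by $+1$ and by $-1$, respectively. List-decode both words. If a listed message $\sigma$ satisfies $\varphi$, return $f_{\mathrm{Enc}(\sigma)}(x)$ for the first such message. Otherwise return $f_0(x)$. A circuit for this procedure can be built in polynomial time.

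If $\varphi$ is unsatisfiable, then $f_\varphi=f_0$ and every point has objective value at least $k$.

Suppose $\varphi$ has a unique solution $\sigma$, and let $s=\mathrm{Enc}(\sigma)$. Whenever $f_s(x)\ne f_0(x)$, we have $\langle s,z(x)\rangle>\theta k$. Since $z(x)=(z^++z^-)/2$, one of the two words differs from $s$ in fewer than $(1-\theta)k/2$ positions, so $\sigma$ is listed. Hence $f_\varphi=f_s$ everywhere, and $\mathrm{OPT}\le(1-\gamma+2\theta)k$.

For large $n$, either of the stated ratios then gives a point of value less than $k$. In the general setting, $2\theta d^{1/3-\delta}\to0$ because $(3+2\delta)(1/3-\delta)<1$. In the monotone setting,
$$\Big(\frac1{1-\gamma}-\delta\Big)(1-\gamma+2\theta)\to1-\delta(1-\gamma)<1.$$
Run the approximation algorithm up to its polynomial time bound, and accept exactly when it returns a point of value less than $k$. This meets the hypothesis of the Valiant–Vazirani theorem. □

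**Approach to Optimization.** To prove Theorem 1(b), we approximate the difference between OPT and a computable lower bound. That guarantee holds for every real-valued submodular $f$, and both settings follow from it.

## 3 Optimization

Subsection 3.1 gives the relaxation, Subsection 3.2 the randomized algorithm, and Subsection 3.3 the rounding for monotone functions. Throughout, $C$ is a vertex cover of size $k$. By König's theorem, a forest with matching number $k$ has such a cover, and it can be found in polynomial time.

### 3.1 Doubled Relaxation (DR)

We use the symmetric submodular relaxation from roof duality [7, 15]. For $x,x'\in\{0,1\}^{\mathcal V}$, define
$$G(x,x')=\frac{f(x)+f(x')}{2}+\frac12\sum_{(i,j)\in\mathcal E}\big(\psi_{ij}(x_i,x'_j)+\psi_{ij}(x'_i,x_j)\big).$$
We regard the pairs $(x,x')$ as a Boolean lattice through the coordinates $(x,\mathbf 1-x')$.

**Lemma 5.** *$G$ is submodular on this lattice and satisfies $G(x,x')=G(x',x)$. If $x$ and $x'$ agree on $C$, then $G(x,x')=(E(x)+E(x'))/2$.*

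*Proof.* Complementing all arguments preserves submodularity. Complementing one argument of a supermodular pairwise term makes it submodular. This proves the first claim, and symmetry is immediate. If $x_i=x'_i$ or $x_j=x'_j$, then
$$\psi_{ij}(x_i,x'_j)+\psi_{ij}(x'_i,x_j)=\psi_{ij}(x_i,x_j)+\psi_{ij}(x'_i,x'_j).$$
Every edge meets $C$, which proves the last claim. □

Consequently $m=\min G$ is computable in polynomial time, and $\Delta=\mathrm{OPT}-m$ is non-negative.

### 3.2 Randomized Residual Procedure (RRP)

For $y\in\mathbb R^C$, define the residual
$$R_y(x,x')=G(x,x')-m-\sum_{i\in C}y_i(x_i+x'_i-1).$$
It is symmetric and submodular, and $R_0\ge0$. Algorithm 1 moves the coordinates of $y$ one at a time, each to an endpoint of the interval in which the residual stays non-negative. Subtracting weights in this way follows the local-ratio method [1]. Choosing a coin from two competing quantities is reminiscent of the double greedy algorithm [2].

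Given $a,b>0$ and $\varepsilon\in(0,1)$, put
$$q_+=\frac{(1+\varepsilon)b}{(1+\varepsilon)b+(1-\varepsilon)a},\qquad
q_-=\frac{(1-\varepsilon)b}{(1-\varepsilon)b+(1+\varepsilon)a}.\tag{5}$$
These are the probabilities we would use if we knew the optimal label to be 1 or 0, respectively. The next lemma, proved in Appendix A, supplies a single coin close to both.

**Lemma 6.** *There is an explicit $p=p(a,b,\varepsilon)\in(0,1)$ such that, for both $q\in\{q_-,q_+\}$,*
$$\mathrm{KL}(q\|p)\le D(\varepsilon),\qquad \frac qp\le e,\qquad\frac{1-q}{1-p}\le e.$$

---

**Algorithm 1** Randomized residual procedure (RRP).

**Input:** a vertex cover $C$ and $\varepsilon\in(0,1)$. **Output:** $\tilde x$.

1. Set $y\leftarrow0$.
2. For each $i\in C$ in turn:
   - Compute $a=\min\{R_y(x,x'):x_i=x'_i=1\}$ and $b=\min\{R_y(x,x'):x_i=x'_i=0\}$, with a minimizer for each.
   - If $a,b>0$, set $y_i\leftarrow a$ with probability $p(a,b,\varepsilon)$, and $y_i\leftarrow-b$ otherwise. If $\min\{a,b\}=0$, leave $y_i=0$.
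   - Store one of the two minimizers at which the updated residual is zero.
3. Let $(x,x')$ be the first stored pair. For each further stored pair $(w,w')$, replace $(x_j,x'_j)$ by $(w_j,w'_j)$ at every $j\in\mathcal V$ with $x_j\ne x'_j$.
4. Return whichever of $x,x'$ has the smaller value of $E$.

---

Once $m$ is known, a run uses $2k$ submodular minimizations. Fix an optimal solution $x^*$, and put $s_i^*=2x_i^*-1$ for $i\in C$.

**Proposition 7.** *Every run ends with $E(\tilde x)-m\le\|y\|_1$ and $\langle y,s^*\rangle\le\Delta$.*

*Proof.* Setting $y_i=a$ lowers the residual by $a$ where $x_i=x'_i=1$ and raises it where $x_i=x'_i=0$. It changes nothing where $x_i\ne x'_i$. The choice $y_i=-b$ is symmetric. Thus $R_y\ge0$ throughout, and step $i$ stores a zero whose two components agree at $i$.

The residual changes at step $i$ only if $a,b>0$. In that case every existing zero has $x_i\ne x'_i$ and remains a zero. Hence all stored pairs are zeros of the final residual.

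The zeros of a non-negative submodular function are closed under meet and join, and therefore under coordinatewise majority of three points. Majority commutes with complementation, so it may be taken directly in the coordinates $(x,x')$. By symmetry, the zeros are also closed under exchanging the two components.

Each update in line 3 computes the majority of $(x,x')$, $(x',x)$ and $(w,w')$. Its result is thus a zero, and its components agree wherever those of $(x,x')$ or of $(w,w')$ agree. The final pair is therefore a zero whose components agree on all of $C$. Lemma 5 gives
$$\frac{E(x)+E(x')}2-m=\sum_{i\in C}y_i(2x_i-1)\le\|y\|_1.$$
The second assertion is the inequality $R_y(x^*,x^*)\ge0$. □

**Proposition 8.** *For all $\delta\in(0,1)$ and $t\in(0,1]$, a run satisfies $\|y\|_1\le\Delta/((1-\delta)\varepsilon)$ with probability at least*
$$\delta^{1+1/t}\exp\big(-(1+5t)kD(\varepsilon)\big).$$

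*Proof.* Let $\mathcal A$ be this event and $P$ the distribution of runs. For the analysis, define a second distribution $Q$ by replacing the coin $p$ at step $i$ with $q_+$ if $s_i^*=1$, and with $q_-$ if $s_i^*=-1$. Proposition 7 holds for every run, so it also holds under $Q$.

Under $Q$, the conditional expectation of $s_i^*y_i-\varepsilon|y_i|$ given the earlier steps is zero. This is clear when $y_i$ stays zero. Otherwise it follows from (5), which gives
$$q_+(1-\varepsilon)a=(1-q_+)(1+\varepsilon)b,\qquad
q_-(1+\varepsilon)a=(1-q_-)(1-\varepsilon)b.$$
Therefore
$$\varepsilon\,\mathbb E_Q\|y\|_1=\mathbb E_Q\langle y,s^*\rangle\le\Delta.$$
If $\Delta>0$, Markov's inequality gives $Q(\mathcal A)\ge\delta$. If $\Delta=0$, then $Q(\mathcal A)=1$.

We now compare $Q$ with $P$. For $0<\rho\le e$,
$$\rho^{1+t}-1-(1+t)(\rho-1)\le t(1+t)e^t(\rho\ln\rho-\rho+1).\tag{6}$$
Indeed, both sides and their first derivatives vanish at $\rho=1$, and their second derivatives satisfy $t(1+t)\rho^{t-1}\le t(1+t)e^t/\rho$.

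Let $\rho_i$ be the ratio of the conditional probabilities, under $Q$ and under $P$, of the outcome of step $i$. It equals 1 if no coin is flipped. Conditionally on the earlier steps, we have $\mathbb E_P\rho_i=1$, and Lemma 6 gives $\rho_i\le e$ and $\mathbb E_P[\rho_i\ln\rho_i]\le D(\varepsilon)$. By (6), the conditional expectation of $\rho_i^{1+t}$ is at most $1+t(1+t)e^tD(\varepsilon)$.

For the likelihood ratio $\Lambda=\prod_i\rho_i$, iterated conditioning yields
$$\mathbb E_P\Lambda^{1+t}\le\exp\big(t(1+t)e^t\,kD(\varepsilon)\big).$$
By Hölder's inequality,
$$\delta\le\mathbb E_P[\Lambda\mathbf 1_{\mathcal A}]\le\big(\mathbb E_P\Lambda^{1+t}\big)^{1/(1+t)}P(\mathcal A)^{t/(1+t)}.$$
Rearranging proves the claim, since $(1+t)e^t\le1+5t$ on $[0,1]$ by convexity. □

**Theorem 9.** *Consider (2) on any graph with a given vertex cover of size $k\ge1$, and with any real-valued submodular $f$. Let $\varepsilon\in(0,1]$ and $L=kD(\varepsilon)$. In time (4), one can find a point $\tilde x$ that, with probability at least $1/2$, satisfies*
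$$E(\tilde x)-m\le(\mathrm{OPT}-m)/\varepsilon.\tag{7}$$

*Proof.* Put
$$\delta=\frac1{16(L+1)^2},\qquad\bar\varepsilon=\min\Big\{1,\frac{\varepsilon}{1-\delta}\Big\}.$$
We have $\varepsilon\ge(1-\delta)\bar\varepsilon$ and $1-(1-\delta)^{2j}\le\min\{1,2j\delta\}\le\sqrt{2j\delta}$. The series (1) therefore gives
$$D(\bar\varepsilon)-D(\varepsilon)\le\bar\varepsilon^2\sqrt\delta\sum_{j\ge1}\frac1{\sqrt{2j}\,(2j-1)}\le2\bar\varepsilon^2\sqrt\delta\le4\sqrt\delta\,D(\bar\varepsilon)=\frac{D(\bar\varepsilon)}{L+1}.$$
Here the sum is at most $2^{-1/2}\sum_j j^{-3/2}<2$. Since $L>0$, it follows that $kD(\bar\varepsilon)\le L+1$.

If $\bar\varepsilon=1$, then $2^k\le e^{L+1}$, and we enumerate the labelings of $C$. Fixing a labeling makes every pairwise term unary or constant. One submodular minimization per labeling then solves (2) exactly, which implies (7).

Otherwise, run Algorithm 1 with parameter $\bar\varepsilon$, and take $t=\sqrt{\ln(L+2)/(L+2)}$. By Propositions 7 and 8, one run satisfies (7) with probability at least
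$$\pi=\delta^{1+1/t}e^{-(1+5t)(L+1)}=\exp\Big(-L-O\big(\sqrt{(L+2)\ln(L+2)}\big)\Big).$$
Return the best output of $\lceil1/\pi\rceil$ independent runs. □

Exact sampling is unnecessary. If each coin outcome receives at least $1-1/(2k)$ times its prescribed probability, the success probability of a run falls by a factor of at most 2.

### 3.3 Rounding for Monotone Functions

The following is a half-integral rounding in the manner of [9, 11]. A bipartition of the forest lets us round without increasing the average pairwise cost.

**Lemma 10.** *If $f$ is non-negative and monotone with curvature at most $\kappa$, a point $\hat x$ with $(1-\kappa/2)E(\hat x)\le m$ can be found in deterministic polynomial time.*

*Proof.* Find a minimizer $(x,x')$ of $G$. Its meet with the minimizer $(x',x)$ is $(x\wedge x',x\vee x')$, which is again a minimizer. We may therefore assume $x\le x'$.

Let $U,W$ be a bipartition, and put $w=(x_U,x'_W)$ and $w'=(x'_U,x_W)$. The average pairwise cost of $w$ and $w'$ equals the pairwise part of $G(x,x')$.

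Every marginal of an element $j$ lies between $1-\kappa$ times and one times $f(\{j\})-f(\emptyset)$. Since $x'-w=w'-x$, summing marginals gives
$$f(x')-f(w)\ge(1-\kappa)\big(f(w')-f(x)\big).$$
The same holds with $w$ and $w'$ exchanged. Adding the two inequalities and using $f(x)\ge0$, we obtain
$$(1-\kappa/2)\big(f(w)+f(w')\big)\le f(x')+(1-\kappa)f(x)\le f(x')+f(x).$$
The pairwise terms are non-negative, so $(1-\kappa/2)(E(w)+E(w'))/2\le m$. Let $\hat x$ be the better of $w$ and $w'$. □

*Proof of the remaining parts of Theorem 1.* Lemma 10 and $m\le\mathrm{OPT}$ give the deterministic ratio $2/(2-\kappa)$.

For (b), apply Theorem 9 and rewrite (7) as
$$\mathrm{OPT}\ge\varepsilon E(\tilde x)+(1-\varepsilon)m.$$
In the general setting $m\ge0$, so $E(\tilde x)\le\mathrm{OPT}/\varepsilon=\alpha\,\mathrm{OPT}$. In the monotone setting, return the better of $\tilde x$ and $\hat x$, and call its value $v$. Lemma 10 and (3) give
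$$\mathrm{OPT}\ge\big(\varepsilon+(1-\varepsilon)(1-\gamma)\big)v=v/\alpha.\qquad\square$$

## 4 Arbitrary Pairwise Supermodularity

The lower bound uses only a matching, Theorem 9 uses only a vertex cover, and Lemma 10 uses only a bipartition. Hence Theorem 1 holds unchanged for every bipartite graph, including the grids discussed in [14].

In an arbitrary graph with matching number $k$, the endpoints of a maximum matching form a cover of size $2k$. In the general setting, Theorem 1(a) then holds with $L=kD(1/\alpha)$, and Theorem 1(b) holds with $2L$ in place of $L$. Thus Corollary 2 holds for all graphs. This also covers the non-monotone case of 2-SAT constraints, to which the factor-2 results of [9] do not apply.

**Corollary 11.** *Consider minimizing a non-negative submodular function over the solutions of a satisfiable 2-CNF formula in $d$ variables. The best ratio achievable in randomized polynomial time in the value-oracle model is $\Theta(\sqrt{d/\log d})$.*

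*Proof.* Let $\alpha=\sqrt{d/\ln d}$. Find a satisfying assignment $x^0$, and charge $K>\alpha f(x^0)$ for each violated clause. The penalties for unit clauses and implications are non-negative and submodular, so they can be added to $f$. The remaining penalties, $Kx_ix_j$ and $K(1-x_i)(1-x_j)$, are non-negative and strictly supermodular.

By Corollary 2 for general graphs, an $\alpha$-approximation of the penalized problem can be found in randomized polynomial time. Its value is less than $K$, so it satisfies the formula. It is therefore an $\alpha$-approximation of the constrained problem.

For the lower bound, take $k=\lfloor d/2\rfloor$ and impose $x_{u_i}\ne x_{v_i}$ for each $i$, using two clauses per pair. Every feasible point has $f_0=k$, and a point with $z=s$ is feasible. The proof of Theorem 1(a) now applies. □

## 5 Conclusions

In the value-oracle model, the exponent of the cost of approximating (2) is $kD(\varepsilon)$, so it depends on the forest only through its matching number. This identifies the optimal polynomial-time ratio up to a constant factor for non-negative functions, and the exact constant threshold for monotone functions.

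Two gaps remain. For functions given by circuits, our hardness exponent is $1/3$, assuming NP ≠ RP, while the algorithm has exponent $1/2$. For non-bipartite graphs, the upper and lower bounds on the running-time exponent can differ by a factor of 2.

## A Derivation of the Probability in Lemma 6

We need the fact that, among $2\times2$ probability tables with a fixed odds ratio, uniform marginals maximize mutual information. This is due to Hasenclever and Scholz [8, Proposition 8(a)]. We include a short proof.

**Lemma 12.** *Let $\varepsilon\in(0,1)$, and let $(X,Y)$ have a strictly positive distribution $\mu$ on $\{-1,1\}^2$ with*
$$\frac{\mu(1,1)\mu(-1,-1)}{\mu(1,-1)\mu(-1,1)}=\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2.$$
*Then $I(X;Y)\le D(\varepsilon)$.*

*Proof.* These distributions are exactly those of the form $\mu(u,v)\propto(1+\varepsilon uv)e^{gu+hv}$ with $(g,h)\in\mathbb R^2$. At $g=h=0$ the mutual information is $D(\varepsilon)>0$. As $|g|\to\infty$, the entropy of $X$ tends to zero uniformly in $h$, and likewise for $Y$ as $|h|\to\infty$. Hence the mutual information attains a maximum $I$.

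At a maximizer, put $\iota(u,v)=\ln\big(\mu(u,v)/(\mu_X(u)\mu_Y(v))\big)$, so that $\mathbb E\iota=I$. The derivatives of the mutual information in $g$ and $h$ are $\mathrm{Cov}(\iota,X)$ and $\mathrm{Cov}(\iota,Y)$, and both vanish. The table $\mu\cdot(\iota-I)$ is therefore orthogonal to the tables $1$, $u$ and $v$, so it equals $c\,uv$ for a constant $c$.

The table $\mu-\mu_X\mu_Y$ has zero row and column sums, so it equals $\lambda uv$ for a constant $\lambda$. We have $\lambda\ne0$ because the odds ratio is not 1. Consequently, each of the four numbers $r=uv/\mu(u,v)$ solves
$$-\ln(1-\lambda r)=I+cr.$$
The left side is strictly convex, so there are at most two solutions. Two of the four numbers are positive and two are negative. It follows that $\mu(1,1)=\mu(-1,-1)$ and $\mu(1,-1)=\mu(-1,1)$. The odds ratio now forces $\mu=(1+\varepsilon uv)/4$, and so $I=D(\varepsilon)$. □

*Proof of Lemma 6.* Note that $0<q_-<q_+<1$. Let $Z$ be uniform on $[q_-,q_+]$, and define
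$$A=e^{\mathbb E\ln Z},\qquad B=e^{\mathbb E\ln(1-Z)},\qquad p=\frac{A}{A+B}.$$
Jensen's inequality gives $A+B\le1$, so $p\ge A$ and $1-p\ge B$. Since the logarithm is increasing,
$$\ln A\ge\frac1{q_+}\int_0^{q_+}\ln u\,du=\ln q_+-1.$$
Similarly, $\ln B\ge\ln(1-q_-)-1$. These inequalities prove the two ratio bounds.

Let $H$ be the binary entropy in nats, so that $H'(u)=\ln((1-u)/u)$. Then
$$\ln\frac{1-p}{p}=H'(p)=\mathbb E H'(Z)=\frac{H(q_+)-H(q_-)}{q_+-q_-},\tag{8}$$
which also gives $p$ in closed form. Since $H'$ is strictly decreasing, $p=\omega q_++(1-\omega)q_-$ for some $\omega\in(0,1)$.

We have $\mathrm{KL}(q\|p)=H(p)+H'(p)(q-p)-H(q)$. By (8), this takes the same value at $q_+$ and at $q_-$. Averaging with weights $\omega$ and $1-\omega$ shows that the common value is
$$H(p)-\omega H(q_+)-(1-\omega)H(q_-).$$
This equals $I(X;Y)$ when $\Pr[X=1]=\omega$ and $\Pr[Y=1\mid X=\pm1]=q_\pm$. By (5), the odds ratio of this distribution is
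$$\frac{q_+(1-q_-)}{(1-q_+)q_-}=\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2.$$
Lemma 12 completes the proof. □
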